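# The VaR-Minimizing Put: A Proof by Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Ahn, Boudoukh, Richardson and Whitelaw (1997) determine how a fixed budget should be spent on puts to minimize the Value-at-Risk (VaR) of a lognormal exposure. We derive their rule from one application of Jensen's inequality. Suppose that the hedge ratio is at most one and that the VaR quantile of the asset lies below its forward price. Then the unique optimum, even among portfolios of puts, uses a single strike, and this strike is independent of the budget until the exposure is fully hedged. The original paper also asserts, without proof, that a hedge ratio above one cannot do better. This is false in general. For single-strike hedges we give a necessary and sufficient condition for the assertion, and show that it holds at every budget under that paper's baseline parameters.

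## 1 Introduction

An institution that buys puts with a limited budget must choose between many cheap options and a few expensive ones. Ahn, Boudoukh, Richardson and Whitelaw (1997, 1999), henceforth ABRW, resolve this choice when the objective is VaR. Their strike makes the risk-neutral mean of the asset, conditional on exercise, equal to the quantile that defines the VaR. A larger budget buys more puts at that strike, and raises the strike only once the exposure is fully hedged.

ABRW (1997) compute the distribution of the hedged payoff, substitute the budget constraint into the VaR, and solve a first order condition.¹ The shortest complete version of this calculation that we know is in Ramponi (2012, Section 2). He reads the VaR off the monotone payoff, differentiates twice in the strike, and uses the monotonicity of the conditional mean to settle existence and uniqueness of the stationary point. We keep his first and last steps. His calculation treats one strike at a time, and does not cover budgets at which the bound on the hedge ratio binds.

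This paper replaces the optimization with a direct comparison, which has three consequences.

First, for hedge ratios of at most one, the proof needs no derivative, no second order condition and no option pricing formula. One chain of inequalities gives the interior solution, the corner solution and uniqueness, and rules out any gain from mixing strikes.²

Second, the same inequality decides when overhedging at a single strike can help. Appendix A.3 of ABRW (1997) states that it never does, but gives no argument. That statement cannot be proved as it stands, because it has counterexamples. We determine exactly when it is true.

Third, the effects of the drift, the interest rate and the level of protection on the strike follow in a few lines, without estimates on the normal distribution.

Section 2 sets up the problem, and Section 3.1 contains the whole proof of the main theorem. The rest of Section 3 treats overhedging and comparative statics. Section 4 returns to ABRW's example, and Section 5 concludes. The appendices are not used in the main proof.

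¹ Deelstra, Ezzine, Heyman and Vanmaele (2007), Annaert, Deelstra, Heyman and Vanmaele (2007), and Deelstra, Vanmaele and Vyncke (2010) extend the analysis to bonds, baskets and other risk measures.

² The ingredients are standard. The optimality of a single option is stated in ABRW (1999), and Capiński (2014) records their VaR formula for several strikes. For one strike, Lemma 1 below is a lower-tail form of the minimization formula for the buffered probability of exceedance (Mafusalov and Uryasev (2018)). Reducing convex contracts to contracts with one kink is familiar in reinsurance (Chi and Tan (2011)). None of these results is assumed here.

## 2 The Hedging Problem

### 2.1 The Hedged Payoff

The institution holds one unit of an asset that follows a geometric Brownian motion with drift $\mu$ and volatility $\sigma>0$. The interest rate is $r$ and the horizon is $\tau>0$. Write $S=S_{t+\tau}$, $s=\sigma\sqrt\tau$, and $F=S_te^{r\tau}$ for the forward price.

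Let $\Pr$ be the actual probability and $Q$ the risk-neutral one. Under $Q$, $S=Fe^{sZ-s^2/2}$ with $Z$ standard normal. The $\alpha$-quantile of $S$ under $\Pr$, for $0<\alpha<1$, is

$$q=S_te^{\theta},\qquad \theta=(\mu-\tfrac12\sigma^2)\tau+cs,\qquad c=\Phi^{-1}(\alpha).$$

A put with strike $X$ costs $P(X)=e^{-r\tau}E^Q[(X-S)^+]$, which increases continuously and strictly from $0$ to $\infty$. Given a budget $C>0$, let $X_C$ be the solution of $P(X_C)=C$.

A *hedge* consists of $h_i>0$ puts at each of finitely many strikes $X_i>0$, with $\sum h_iP(X_i)\le C$. Its *hedge ratio* is $h=\sum h_i$. When $S=x$, the hedged position is worth

$$V(x)=x+Y(x),\qquad Y(x)=\sum_i h_i(X_i-x)^+.$$

We write $V_K$ for the hedge that spends the whole budget at the single strike $K$. Its hedge ratio $C/P(K)$ is at most one exactly when $K\ge X_C$.

### 2.2 The VaR of a Hedge

The VaR is $S_t$ less the $\alpha$-quantile of $V(S)$:

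$$\mathrm{VaR}=S_t-\inf\{v:\Pr(V(S)\le v)\ge\alpha\}.$$

If $h\le1$, then $V$ is continuous and nondecreasing, so it carries quantiles to quantiles:

$$\mathrm{VaR}=S_t-V(q).\tag{1}$$

## 3 The VaR-Minimizing Hedge

### 3.1 The Solution

Define

$$G(K)=Q(S\le K),\qquad M(K)=E^Q[S\mid S\le K].$$

The function $M$ is continuous, and $0<M(K)<K$. It is strictly increasing, because raising $K$ adds only outcomes above the current mean. Its limits at $0$ and $\infty$ are $0$ and $F$. Hence the equation

$$M(X^*)=q\tag{2}$$

has a solution exactly when $q<F$. The solution is then unique, and it does not involve $C$.

**Theorem 1 (ABRW):** *Consider the hedges with $h\le1$. If $q<F$, exactly one of them minimizes the VaR:*

- *If $C\le P(X^*)$, it consists of $C/P(X^*)$ puts with strike $X^*$, and $\mathrm{VaR}=S_t-q-Ce^{r\tau}/G(X^*)$.*
- *If $C>P(X^*)$, it consists of one put with strike $X_C$, and $\mathrm{VaR}=S_t-X_C$.*

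*If $q\ge F$, the minimum is not attained.*

The idea is that each strike $K$ is the best purchase for one particular outcome, namely $S=M(K)$.

**Lemma 1:** *For every $K>0$ and every hedge, whatever its hedge ratio,*

$$V(M(K))\le B(K)\equiv M(K)+\frac{Ce^{r\tau}}{G(K)},$$

*with equality if and only if $V=V_K$.*

**Proof:** Since $Y$ is convex, nonnegative and affordable,

$$Y(M(K))\;\le\;E^Q[Y(S)\mid S\le K]\;\le\;\frac{E^Q[Y(S)]}{G(K)}\;\le\;\frac{Ce^{r\tau}}{G(K)}.$$

The first step is Jensen's inequality. It is an equality exactly when $Y$ is affine on $(0,K]$, that is, when no strike lies below $K$. The second is an equality exactly when no strike lies above $K$, and the third exactly when the whole budget is spent. *Q.E.D.*

**Proof of Theorem 1:** Let $q<F$ and put $K=\max(X^*,X_C)$. Then $V_K$ is the hedge named in the theorem, its hedge ratio is at most one, and $q\le M(K)$. For any other hedge $V$ with $h\le1$,

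$$V(q)\;\le\;V(M(K))\;<\;V_K(M(K))\;=\;V_K(q).\tag{3}$$

The first step holds because $V$ is nondecreasing, and the second is Lemma 1. For the third, either $K=X^*$ and $M(K)=q$, or $K=X_C$ and $V_K$ equals $K$ throughout $(0,K]$. By (1), $V_K$ is the unique minimizer, and its VaR is $S_t-B(K)$. This is the stated value in each case.

If $q\ge F$, every nonzero hedge has $Y(q)\le Y(F)<E^Q[Y(S)]\le Ce^{r\tau}$. But $V_K(q)-q=C(K-q)^+/P(K)$ tends to $Ce^{r\tau}$ as $K\to\infty$, so no hedge is best. *Q.E.D.*

The optimum spends the whole budget, so it also solves ABRW's problem, in which the cost must equal $C$. In the Black-Scholes model, $M(K)=F\,\Phi(d_2)/\Phi(d_1)$, where $d_1=[\ln(K/F)+s^2/2]/s$ and $d_2=d_1-s$. Thus (2) is their equation

$$e^{\theta-r\tau}=\Phi(d_2)/\Phi(d_1),$$

which determines the moneyness $X^*/S_t$. The proof itself uses only that $S$ has a positive density on $(0,\infty)$ under both measures and a finite risk-neutral mean $F$.

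### 3.2 Overhedging

Now allow $h>1$ at a single strike, as ABRW (1997) do. Then $V$ is no longer monotone and (1) fails, but Lemma 1 still applies.

Assume $q<F$, and let $w$ be the optimal quantile in Theorem 1. One put with strike $X_C$ guarantees $X_C$, so $w\ge X_C$. The function $B$ is continuous, with $B(X_C)=X_C$ and $B(0+)=\infty$. We can therefore fix $L\in(0,X_C]$ with $B(L)=w$, taking $L=X_C$ when $w=X_C$.

**Theorem 2:** *Let $q<F$. The hedge in Theorem 1 minimizes the VaR among single-strike hedges of every hedge ratio if and only if*

$$\Pr\big(M(L)\le S\le w\big)\ge\alpha.\tag{4}$$

**Proof:** Assume (4), and let $V$ be a single-strike hedge with $h>1$. Its strike is below $X_C\le w$, so $V(w)=w$. Lemma 1 gives $V(M(L))\le w$. By convexity, $V\le w$ on $[M(L),w]$, so the $\alpha$-quantile of $V(S)$ is at most $w$.

If (4) fails, continuity gives a $K<L$ with $\Pr(M(K)\le S\le B(K))<\alpha$. The hedge $V_K$ has $h>1$, so it is strictly decreasing on $(0,K]$. Also $V_K(x)\ge x$. Hence $V_K>B(K)$ outside $[M(K),B(K)]$, and the $\alpha$-quantile of $V_K(S)$ exceeds $B(K)$. Finally,

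$$B(K)\ge V_L(M(K))\ge V_L(M(L))=w,$$

by Lemma 1 and because $V_L$ is nonincreasing on $(0,L]$. So $V_K$ has a strictly lower VaR. *Q.E.D.*

Both outcomes occur. Write $\delta=(\mu-r)\tau/s$. Appendix A proves the following.

**Proposition 1:** *Let $q<F$.*

1. *If $\mu\ge r$ and $\alpha\le\Phi(-s/2)\,\Phi(-s-\delta)$, then (4) holds for every budget.*
2. *If $\mu<r$, then (4) fails for all sufficiently small budgets.*
3. *If $\alpha>\Phi(\delta-s/2)$, then (4) fails for all sufficiently large budgets.*

Part 3 applies, for instance, when $\mu=r$, $s=4$ and $\alpha=2.5\%$. Parts 2 and 3 show that neither case of Theorem 1 survives in general if the restriction $h\le1$ is simply dropped.

### 3.3 Comparative Statics

By (2), the strike $X^*$ rises with the quantile $q$ and falls when the curve $M$ shifts up. Appendix B uses this to obtain the following results, each with the other parameters held fixed.

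**Proposition 2:** *On the region $q<F$:*

1. *$X^*$ is strictly increasing in $\mu$ and in $\alpha$.*
2. *$X^*$ is strictly decreasing in $r$.*
3. *If $\mu\ge r$ and $X^*\le F$, any increase in $\sigma$ lowers $X^*$. For some other parameters, an increase in $\sigma$ raises $X^*$.*
4. *If $\mu-r>\sigma^2/2$ and $c<-\sqrt{2/\pi}$, then $X^*$ is not monotonic in $\tau$.*

Parts 3 and 4 attach explicit conditions to effects that ABRW describe qualitatively.

## 4 An Illustration

ABRW's baseline is $S_t=100$, $\mu=0.10$, $\sigma=0.15$, $r=0.05$, $\tau=1$ and $\alpha=2.5\%$. Here $q\approx81.44$, $X^*\approx87.59$ and $G(X^*)\approx0.1268$. For budgets up to $P(X^*)\approx0.74$, Theorem 1 gives

$$\mathrm{VaR}\approx18.56-8.29\,C,$$

in agreement with the values they report.

The bound in part 1 of Proposition 1 is $\Phi(-0.075)\,\Phi(-0.483)\approx0.148$. With these market parameters, their rule is therefore optimal against single-strike overhedging at every budget and for every $\alpha\le14\%$. The conditions in parts 3 and 4 of Proposition 2 also hold at the baseline.

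## 5 Conclusion

For a given budget, puts with strike $K$ pay more than any other portfolio of puts when the asset finishes at $M(K)$. For hedge ratios of at most one, VaR depends only on the payoff at $q$. The institution should therefore choose the strike with $M(K)=q$, and move above it only when the budget would otherwise buy more than one put. Condition (4) says when this rule also withstands overhedging at a single strike. We have not considered overhedging with several strikes, or short positions in puts.

## Appendix

### A The Overhedging Condition

This appendix proves Proposition 1. Let $H(x)=\Pr(S\le x)$. With $z=[\ln(x/F)+s^2/2]/s$, we have $G(x)=\Phi(z)$ and $H(x)=\Phi(z-\delta)$. Each of $G$ and $H$ is convex up to the mode of its density, where it takes the value $\Phi(-s)$.

#### A.1 The Sufficient Condition

**Lemma 2:** *The ratio $G(M(K))/G(K)$ is nondecreasing in $K$, and so is at most its limit $G(F)=\Phi(s/2)$.*

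**Proof:** Put $\psi=G/G'$. Then $\psi(x)=sxR(z)$, where $R(z)=\int_0^\infty e^{zu-u^2/2}du$. The derivative $\psi'=sR+R'$ is increasing, so $\psi$ is convex. By Jensen's inequality,

$$K-M(K)=\frac1{G(K)}\int_0^KG(x)\,dx=E^Q[\psi(S)\mid S\le K]\ge\psi(M(K)).$$

Since $M'(K)=(K-M(K))/\psi(K)$, the logarithmic derivative of the ratio is

$$\frac1{\psi(K)}\left[\frac{K-M(K)}{\psi(M(K))}-1\right]\ge0.\qquad\textit{Q.E.D.}$$

Assume the hypotheses of part 1. Since $\mu\ge r$, the density ratio $H'/G'$ is nondecreasing, and hence so is $H/G$. Write $a=M(L)$. We must show that $H(w)-H(a)\ge\alpha$.

**Case 1: $X_C\ge X^*$.** Here $L=w$, $a\ge q$, and $H(a)/H(w)\le G(a)/G(w)$.

If $w$ is at most the risk-neutral mode, convexity gives $G(a)\le E^Q[G(S)\mid S\le w]=G(w)/2$. Therefore $H(w)-H(a)\ge H(a)\ge\alpha$.

If $w$ is above that mode, then $H(w)\ge\Phi(-s-\delta)$. Lemma 2 gives $H(w)-H(a)\ge\Phi(-s/2)H(w)\ge\alpha$.

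**Case 2: $X_C<X^*$.** Here $a<q<w$, so $H(a)<\alpha$, and we may assume $H(w)<2\alpha$. Since $2\alpha\le\Phi(-s)$, the function $H$ is convex on $(0,w]$, and

$$\frac{H(w)-H(a)}{w-a}\le\frac{H(w)-\alpha}{w-q}.\tag{5}$$

The equality $B(L)=B(X^*)=w$ gives $(w-a)G(L)=(w-q)G(X^*)$. Moreover, $H(M(K))/G(K)$ is nondecreasing in $K$, by Lemma 2 and the monotonicity of $H/G$. Comparing $K=L$ with $K=X^*$ yields

$$(w-a)H(a)\le(w-q)\alpha.\tag{6}$$

Multiplying (5) by (6) and rearranging gives

$$[\alpha-H(a)]\,[H(w)-H(a)-\alpha]\ge0.$$

The first factor is positive, which proves part 1. *Q.E.D.*

#### A.2 The Counterexamples

For part 2, let $C\to0$, so that $L\to0$. We have $w-q=Ce^{r\tau}/G(X^*)$ and $Ce^{r\tau}=(w-M(L))G(L)$. Therefore $H(w)-\alpha=O(G(L))$.

For each $\lambda>1$, the normal tail gives $G(\lambda x)/G(x)\to\infty$ as $x\to0$. In particular, $M(L)/L\to1$. Since $H(x)=G(e^{(r-\mu)\tau}x)$ and $r>\mu$, it follows that $H(M(L))/G(L)\to\infty$. Thus $H(w)-H(M(L))<\alpha$ for small $C$.

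For part 3, let $C\to\infty$. Then $L=w=X_C\to\infty$ and $M(L)\to F$. The probability in (4) tends to $\Pr(S\ge F)=\Phi(\delta-s/2)<\alpha$. *Q.E.D.*

### B Comparative Statics

This appendix proves Proposition 2. A tilde marks a quantity after the change of parameter.

#### B.1 The Drift and the Level of Protection

Raising $\mu$ or $\alpha$ raises $q$ and leaves $M$ unchanged.

#### B.2 The Interest Rate

Raising $r$ leaves $q$ unchanged. It multiplies the risk-neutral density by a constant times $x^\gamma$, where $\gamma=(\tilde r-r)/\sigma^2>0$. With $m=M(K)$,

$$\tilde M(K)-m=\frac{E^Q[(S-m)(S^\gamma-m^\gamma)\mid S\le K]}{E^Q[S^\gamma\mid S\le K]}>0.$$

Hence $X^*$ falls.

#### B.3 The Volatility

Let $\tilde\sigma=b\sigma$ with $b>1$. The increasing, strictly convex map

$$T(x)=F\,(x/F)^b\,e^{-b(b-1)s^2/2}$$

carries the old risk-neutral law to the new one. Also $T(q)=\tilde q\,e^{(b-1)(\mu-r)\tau}\ge\tilde q$ when $\mu\ge r$. Jensen's inequality gives

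$$\tilde M(T(X^*))=E^Q[T(S)\mid S\le X^*]>T(q)\ge\tilde q.$$

So the new strike exists and is below $T(X^*)$, and $T(X^*)<X^*$ when $X^*\le F$.

For the opposite sign, note that $X^*\to\infty$ whenever the parameters approach a point with $q=F$, because at that point $M(K)<q$ for every $K$. Take $\mu<r$ and $c>\sqrt{2(r-\mu)\tau}$. Then $\ln(q/F)=(\mu-r)\tau+cs-s^2/2$ is negative for small $\sigma$ and reaches zero as $\sigma$ rises.

#### B.4 The Horizon

As $\tau\to0$,

$$q/S_t=1+cs+O(\tau),\qquad M(S_t)/S_t=1-s\sqrt{2/\pi}+O(\tau).$$

If $c<-\sqrt{2/\pi}$, then $q<X^*<S_t$ for small $\tau$. Thus $X^*$ starts from the limit $S_t$ and moves below it. If also $\mu-r>\sigma^2/2$, then $q$ reaches $F$ at a finite horizon, and $X^*\to\infty$ as that horizon is approached. *Q.E.D.*
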